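\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\pl}{\mathord{+}}
\newcommand{\mi}{\mathord{-}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Rational Pavlov on a Cycle:\\ Short Proofs of Fast and Slow Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rational Pavlov is a strategy for the Iterated Prisoner's Dilemma in which a player forgives a mutual defection with probability $p$. Dyer and Mohanaraj showed that $n$ such players on a cycle reach full cooperation in $O(n\log n)$ steps if $p\ge0.870$, and that, starting from full defection, they need exponentially many steps if $p$ is small enough. We give short, self-contained proofs of both results. The first uses an explicit potential function that counts five local patterns, and comes down to the signs of three quadratics. The second is an induction on time, and gives the explicit range $p\le1/20$. All the calculations can be checked by hand.
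\end{abstract}

\section{Introduction}

\subsection{Overview}

In the Iterated Prisoner's Dilemma (IPD), players meet repeatedly and choose each time whether to cooperate or to defect. Under the \emph{Pavlov}, or win-stay lose-shift, strategy~\cite{NS}, a player cooperates exactly when she and her opponent made the same choice in her last game. She therefore always forgives a mutual defection, and a persistent defector can take advantage of this. Dyer and Mohanaraj~\cite{DM} proposed forgiving only with probability $p$, and asked how long it then takes for cooperation to spread around a cycle. They found that the time is nearly linear for large $p$ and exponential for small $p$. The purpose of this paper is to prove these two theorems more simply.

\subsection{The Rational Pavlov strategy}

Write $\pl$ for cooperation and $\mi$ for defection, and put $q=1-p$. When two \emph{Rational Pavlov} (RP) players meet, their states change as follows.
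\begin{enumerate}
\item The pair $\pl\pl$ stays as it is.
\item A \emph{mixed} pair, $\pl\mi$ or $\mi\pl$, becomes $\mi\mi$.
\item In the pair $\mi\mi$, each player independently becomes $\pl$ with probability $p$.
\end{enumerate}
Thus $\mi\mi$ becomes $\pl\pl$ with probability $p^2$, and becomes each of the two mixed pairs with probability $pq$. The probability that it changes at all is
\[
s=1-q^2=p+pq .
\]
Pavlov is the case $p=1$.

\subsection{Previous work}

For $p=1$, Dyer, Goldberg, Greenhill, Istrate and Jerrum~\cite{DGGIJ} used a potential function to prove convergence on the cycle in $O(n\log n)$ steps. They also showed that convergence is exponentially slow on the complete graph. Mossel and Roch~\cite{MR} proved slow convergence on certain expanders and on certain trees of bounded degree.

The closest work to ours is~\cite{DM}, and we know of no other proofs of its theorems. For fast convergence, Dyer and Mohanaraj give each run of $\ell$ defectors a weight $w_\ell$. The weights follow a recurrence depending on $p$, which is cut off at the first minimum of $w_\ell/\ell$. Six lemmas establish the properties needed, using numerical solutions of polynomial inequalities of degree up to $14$. We keep the framework of~\cite{DGGIJ,DM}, in which a potential contracts in expectation at every step, but we let the potential detect when two runs are about to merge. This gains enough to replace the recurrence by a few fixed coefficients. Correcting a potential by local patterns is a familiar device for interacting particle systems; see, for example, \cite{ZG,Sud98,KS}. What is new here is the particular potential.

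For slow convergence, Dyer and Mohanaraj derive a nonlinear recurrence for the probability of a run of $\ell$ cooperators, by appealing to a conditional independence of neighbouring runs. They study it through differential equations, expansions in $p$ and a generating function. We use their list of the ways in which a run can arise. However, we bound the probability of any \emph{set} of runs, so that no independence is needed, and we write down the bound instead of solving for it. The bound involves Catalan numbers, as does the renewal measure of Holley and Liggett~\cite{HL} for the contact process. Sudbury~\cite{Sud00} extended the Holley--Liggett method to prove survival on $\mathbb{Z}$ for systems with birth, annihilation and coalescence, when the birth rate is high enough. Our proofs do not rely on any of these results.

\subsection{Preliminaries}

We follow the terminology of~\cite{DM}. The players are the vertices $0,\dots,n-1$ of a cycle, where $n\ge3$ and vertices are taken modulo $n$. A \emph{state} is a vector $S\in\{\pl,\mi\}^n$. In each step, one of the $n$ edges is chosen uniformly at random and \emph{played}, meaning that its two ends are updated by RP. Let $S^t$ be the state after $t$ steps. The all-plus state $S^*$ is absorbing, and we write $T=\min\{t:S^t=S^*\}$.

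An \emph{arc} is a set $I=[i,j]$ of consecutive vertices whose length satisfies $1\le|I|\le n-1$. Its \emph{outer rim} edges are $\{i-1,i\}$ and $\{j,j+1\}$. The arc is a \emph{plus-run} of $S$ if all its vertices are pluses and $S_{i-1}=S_{j+1}=\mi$. \emph{Minus-runs} are defined by exchanging the signs. The two constant states have no runs.

We prove Theorems~1 and~2 of~\cite{DM} in the following forms, which make their constants explicit.

\begin{theorem}\label{thm:fast}
Let $n\ge3$ players on a cycle use RP with $p\ge0.870$, and let $\omega=1/2000$. For every initial state and every $\varepsilon>0$,
\[
\Pr\Bigl(T>\frac n\omega\log\frac n\varepsilon\Bigr)\le\varepsilon .
\]
\end{theorem}

\begin{theorem}\label{thm:slow}
Let $n\ge3$ players on a cycle use RP with $p\le1/20$, and let all of them defect initially. Then $\Pr(T\le t)\le t\,2^{-n}$ for every $t\ge0$. In particular, $T>2^{n/2}$ except with probability at most $2^{-n/2}$.
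\end{theorem}

\begin{remark}
The paper~\cite{DM} also treats the elementary case $p=0$, and comments on a simplified variant of RP. We do not revisit these.
\end{remark}

Section~\ref{s:fast} proves Theorem~\ref{thm:fast} and Section~\ref{s:slow} proves Theorem~\ref{thm:slow}. The two sections are independent. Section~\ref{s:end} concludes.

\section{Fast convergence on the cycle}\label{s:fast}

We assume $n\ge5$ until the end of the proof of Theorem~\ref{thm:fast}. For a word $w$ in the symbols $\pl$ and $\mi$, let $[w]$ be the number of positions on the cycle at which an occurrence of $w$ begins. Let $a_k$ be this number for the word of $k$ minuses, so that $a_1$ counts the defectors. We also need
\begin{align*}
r&=[\mi\pl], &&\text{the number of minus-runs},\\
r_2&=[\pl\mi\mi\pl], &&\text{the number of minus-runs of length $2$},\\
r_{3+}&=[\mi\mi\mi\pl], &&\text{the number of minus-runs of length at least $3$},\\
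g&=[\mi\pl\mi], &&\text{the number of singleton pluses},\\
h&=[\mi\pl\mi\mi]+[\mi\mi\pl\mi].
\end{align*}
The word of $k$ minuses followed by a plus occurs $a_k-a_{k+1}$ times, and so does its mirror image. In particular there are $2r$ mixed edges, and
\begin{equation}\label{e:counts}
a_1-a_2=r,\qquad a_2-a_3=r_2+r_{3+}\le r,\qquad a_3-a_4=r_{3+}.
\end{equation}
Clearly $g\le r$ and $h\le2g$. Our potential function is
\begin{equation}\label{e:potential}
\phi=\psi-\tfrac1{52}\,a_1,\qquad\text{where}\qquad\psi=72\,r+27\,a_3-7\,a_4-16\,g .
\end{equation}

The first three terms of $\psi$ give minus-runs of lengths $1,2,3,4,5,\dots$ the weights $72,72,99,119,139,\dots$. The term $-16g$ has no counterpart in~\cite{DM}. Splitting a long run by a singleton plus raises the total weight, but the two pieces may soon merge again, and this lowers it. The term $-16g$ collects part of that saving at the moment of the split. The small multiple of $a_1$ is needed because a singleton minus can only grow, and a singleton and a pair have the same weight in $\psi$.

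\subsection{Analysis}

The \emph{drift} of a function $f$ of the state is
\[
\Delta f(S)=n\,\E\bigl[f(S^{t+1})-f(S^t)\bigm|S^t=S\bigr].
\]
This is the sum, over all edges, of the expected change in $f$ when that edge is played. We compute or bound it for each count in~\eqref{e:potential}.

\begin{lemma}\label{lem:drift}
For $n\ge5$, in every state,
\begin{align*}
\Delta a_1&=2r-2p\,a_2,\\
\Delta r&=-p^2r_2+2pq\,r_{3+}+s\,a_4-2g,\\
\Delta a_3&=2r_2+2q^2r_{3+}-(2s+2p)\,a_4+2g+h,\\
\Delta a_4&\ge2r_{3+}-(3s+2p)\,a_4+2h,\\
\Delta g&\ge2pq\,r_{3+}+2pq\,a_4-4g .
\end{align*}
\end{lemma}

\begin{proof}
\textbf{The count $a_1$.} Playing a mixed edge adds one minus. Playing a $\mi\mi$ edge removes $2p$ minuses in expectation.

\smallskip\noindent
\textbf{The count $r$.} Recall that $r$ is half the number of mixed edges. Playing a mixed edge lowers $r$ by one if its plus is a singleton, and otherwise leaves $r$ unchanged. This contributes $-2g$. For a $\mi\mi$ edge, look at the vertices on either side. Playing the middle edge of $\pl\mi\mi\pl$ lowers $r$ by one with probability $p^2$. Playing that of $\pl\mi\mi\mi$ or $\mi\mi\mi\pl$ raises $r$ by one with probability $pq$. Playing that of $\mi\mi\mi\mi$ raises $r$ by one with probability $s$. No other outcome changes $r$.

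\smallskip\noindent
\textbf{The count $a_3$.} A step creates at most one minus. So a new occurrence of $\mi\mi\mi$ comes from $\pl\mi\mi$, $\mi\mi\pl$ or $\mi\pl\mi$, by playing an edge that joins the plus to a minus. Edges inside the word contribute $2(a_2-a_3)+2g$, and edges leaving the word contribute $h$. An existing occurrence is destroyed with probability $s$ by each of its two inner edges, and with probability $p$ by each edge that joins it to a minus outside. Hence
\[
\Delta a_3=2(a_2-a_3)+2g+h-2s\,a_3-2p\,a_4 .
\]
Now substitute from~\eqref{e:counts} and use $1-s=q^2$.

\smallskip\noindent
\textbf{The count $a_4$.} Each occurrence of $\pl\mi\mi\mi$ or $\mi\mi\mi\pl$ has one inner edge that turns it into $\mi\mi\mi\mi$. Each occurrence of $\mi\pl\mi\mi$ or $\mi\mi\pl\mi$ has two. So the gain is at least $2r_{3+}+2h$. An existing occurrence is destroyed with probability $s$ by each of its three inner edges, and with probability at most $p$ by each of the two edges leaving it.

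\smallskip\noindent
\textbf{The count $g$.} Either inner edge of $\mi\mi\mi$ turns it into $\mi\pl\mi$ with probability $pq$. An existing occurrence of $\mi\pl\mi$ meets only four edges. Hence $\Delta g\ge2pq\,a_3-4g$, and $a_3=r_{3+}+a_4$.
\end{proof}

\subsection{Checking the weights}

It remains to add up the lines of Lemma~\ref{lem:drift} with the coefficients in~\eqref{e:potential}.

\begin{lemma}\label{lem:psi}
If $n\ge5$ and $p\ge0.870$, then $\Delta\psi\le-a_2/13$.
\end{lemma}

\begin{proof}
Multiplying the last four lines of Lemma~\ref{lem:drift} by $72$, $27$, $-7$ and $-16$, and adding, gives
\[
\Delta\psi\le\alpha\,r_2+\beta\,r_{3+}+\gamma\,a_4-26g+13h,
\]
where
\begin{alignat*}{2}
\alpha&=-72p^2+54&&=18\,(3-4p^2),\\
\beta&=144pq+54q^2-14-32pq&&=112q-58q^2-14,\\
\gamma&=72s-27(2s+2p)+7(3s+2p)-32pq&&=-p\,(1-7q).
\end{alignat*}
We have $-26g+13h\le0$, because $h\le2g$. Each of $\alpha,\beta,\gamma$ decreases as $p$ goes from $0.87$ to $1$. At $p=0.87$ their values are $-0.4968$, $-0.4202$ and $-0.0783$. Thus $\alpha,\gamma\le-1/13$ and $\beta\le-2/13$. The lemma follows, since $a_2=r_2+2r_{3+}+a_4$ by~\eqref{e:counts}.
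\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:fast}:}
We may assume $\varepsilon<1$, so it is enough to show that
\begin{equation}\label{e:tail}
\Pr(T>t)\le n\,e^{-\omega t/n}\qquad\text{for all real }t\ge0 .
\end{equation}

Let $n\ge5$. Using $g\le r$, $a_4\le a_3\le a_2$ and $a_1\le2r+a_3$, we get
\[
55r+19a_3\ \le\ \phi\ \le\ 72r+27a_2 .
\]
Since $r+a_2=a_1$ and $2r+a_2\le n$, the upper bound gives $\phi\le72a_1$ and $\phi\le36n$. Also $\phi(S^*)=0$, while every other state has $r\ge1$ or $a_3=n$, and so has $\phi\ge55$. By Lemmas~\ref{lem:drift} and~\ref{lem:psi},
\[
\Delta\phi\ \le\ -\frac{a_2}{13}-\frac{r-p\,a_2}{26}\ \le\ -\frac{r+a_2}{26}\ =\ -\frac{a_1}{26}\ \le\ -\frac{\phi}{26\cdot72}\ \le\ -\omega\phi .
\]
Hence $\E[\phi(S^{k+1})]\le(1-\omega/n)\,\E[\phi(S^k)]$ for every integer $k\ge0$. Markov's inequality now gives
\[
\Pr(T>t)=\Pr\bigl(\phi(S^{\lfloor t\rfloor})\ge55\bigr)\le\frac{36n}{55}\,e^{-\omega(t-1)/n}\le n\,e^{-\omega t/n}.
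\]

Finally, let $n$ be $3$ or $4$. Playing an edge twice in a row leaves it as $\pl\pl$ with probability at least $p^2$, and the edges $\{0,1\}$ and $\{n-2,n-1\}$ cover all the vertices. So, from any state, four steps lead to $S^*$ with probability at least $(p/4)^4>1/500$. Therefore $\Pr(T>t)\le e^{-\lfloor t/4\rfloor/500}\le e^{1/500}e^{-\omega t}$, which implies~\eqref{e:tail}.
\hfill$\square$

\medskip
\begin{remark}\label{rem:range}
The argument covers every $p>\sqrt3/2=0.8660\ldots$, if $\omega$ is allowed to depend on $p$. In that range $q<0.134$, and $\alpha,\beta,\gamma$ are all negative. So $\Delta\psi\le-c\,a_2$ for some $c=c(p)\in(0,1/13]$, and the proof goes through with $\phi=\psi-c\,a_1/4$ and $\omega=\min\{c/144,\,1/2000\}$.
\end{remark}

\section{Slow convergence on the cycle}\label{s:slow}

As in~\cite{DM}, we show that long plus-runs are exponentially unlikely at all times. In this section $n\ge3$, and ``run'' always means plus-run.

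\subsection{Problem formulation}

For a set $\mathcal I$ of arcs, let
\[
P^t(\mathcal I)=\Pr(\text{every arc in $\mathcal I$ is a run of }S^t),
\]
so that $P^t(\emptyset)=1$. To follow these probabilities in time, we need to know how runs disappear and appear.

A run is certain to disappear if either of its outer rim edges is played, since one of its ends then becomes a minus.

Call a run of $S^{t+1}$ \emph{new} if it is not a run of $S^t$. A step produces at most one new run. Indeed, if the step turns a plus into a minus, then it removes an end vertex from one run and leaves the others alone. If it turns one or two adjacent minuses into pluses, then a new run must contain them. Accordingly, an arc $I$ of length $\ell$ can become a new run only in the following ways.

\smallskip\noindent
\textbf{Shrinking.} One of the two arcs of length $\ell+1$ containing $I$ was a run, and its extra vertex became a minus. Given such a state, this has probability $1/n$. The case does not arise if $\ell=n-1$, as $S^*$ is absorbing.

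\smallskip\noindent
\textbf{Growing.} One of the two outer rim edges of $I$ was $\mi\mi$ and was played, and only its end in $I$ became a plus. Before the step, the other $\ell-1$ vertices of $I$, if any, formed a run. Given such a state, this has probability at most $pq/n$.

\smallskip\noindent
\textbf{Joining.} One of the $\ell-1$ edges inside $I$ changed from $\mi\mi$ to $\pl\pl$. The parts of $I$ on either side of this edge have lengths $k$ and $\ell-2-k$, where $0\le k\le\ell-2$, and each nonempty part was a run. Given such a state, this has probability at most $p^2/n$.

\subsection{The analysis}

Let $C_\ell=\frac1{\ell+1}\binom{2\ell}{\ell}$ be the $\ell$th Catalan number, and put
\[
b_\ell=8^{-\ell}C_\ell\qquad(\ell\ge0).
\]
Then $b_0=1$ and $b_\ell\le2^{-\ell}$. The three terms in the next lemma correspond to the three ways of making a new run.

\begin{lemma}\label{lem:catalan}
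If $p\le1/20$, then for every $\ell\ge1$,
\[
2b_{\ell+1}+2pq\,b_{\ell-1}+p^2\sum_{k=0}^{\ell-2}b_k\,b_{\ell-2-k}\ \le\ 2b_\ell .
\]
\end{lemma}

\begin{proof}
The ratio $C_{k+1}/C_k=(4k+2)/(k+2)$ lies between $1$ and $4$. So $2b_{\ell+1}\le b_\ell$ and $b_{\ell-1}\le8b_\ell$. The sum is empty if $\ell=1$. Otherwise, by the Catalan recurrence $\sum_{k=0}^{\ell-2}C_kC_{\ell-2-k}=C_{\ell-1}$, it equals $8b_{\ell-1}\le64b_\ell$. The left side is therefore at most $(1+16p+64p^2)\,b_\ell\le1.96\,b_\ell$.
\end{proof}

\begin{lemma}\label{lem:product}
Let $p\le1/20$, and let $S^0$ be the all-minus state. For every integer $t\ge0$ and every set $\mathcal I$ of arcs,
\[
P^t(\mathcal I)\le\prod_{I\in\mathcal I}b_{|I|}.
\]
\end{lemma}

\begin{proof}
We use induction on $t$, for all sets $\mathcal I$ at once. The claim holds for $t=0$, because $S^0$ has no runs. Suppose it holds at time $t$. Let $\mathcal I$ consist of $m\ge1$ arcs, and write $B=\prod_{I\in\mathcal I}b_{|I|}$. We may assume that some state has all these arcs as runs. Then they are disjoint, and their $2m$ outer rim edges are distinct.

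Suppose that every arc in $\mathcal I$ is a run of $S^{t+1}$. If none is new, then all were runs of $S^t$, and none of the $2m$ outer rim edges was played. By induction, this event has probability at most $(1-2m/n)B$.

Otherwise exactly one arc $I\in\mathcal I$ is new. Let $\ell=|I|$. The runs of $S^t$ then included the other arcs of $\mathcal I$, together with the zero, one or two arcs from which $I$ was made. The latter meet $I$, so they are distinct from the former. Apply the induction hypothesis to this combined set of arcs, and sum over the ways of shrinking, growing and joining. For a given $I$, the probability of this case is at most
\[
\frac{B}{b_\ell}\cdot\frac1n\Bigl(2b_{\ell+1}+2pq\,b_{\ell-1}+p^2\sum_{k=0}^{\ell-2}b_k\,b_{\ell-2-k}\Bigr)\ \le\ \frac{2B}{n},
\]
by Lemma~\ref{lem:catalan}. There are $m$ choices of $I$, so
\[
P^{t+1}(\mathcal I)\le\Bigl(1-\frac{2m}n\Bigr)B+m\cdot\frac{2B}n=B.\qedhere
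\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:slow}:}
Whenever a step changes the state, it leaves a minus on the played edge unless that edge goes from $\mi\mi$ to $\pl\pl$. So $S^*$ can be entered only from a state with a run of length $n-2$, and then with probability $p^2/n$. There are $n$ arcs of this length. By Lemma~\ref{lem:product}, for every integer $k\ge0$,
\[
\Pr(T=k+1)\ \le\ n\,b_{n-2}\cdot\frac{p^2}{n}\ \le\ 4p^2\,2^{-n}\ \le\ 2^{-n}.
\]
Since $T\ge1$, summing over $k<\lfloor t\rfloor$ proves the theorem.
\hfill$\square$

\section{Conclusions and open problems}\label{s:end}

Fast convergence of RP on the cycle for $p\ge0.870$ follows from the drifts of five pattern counts. Slow convergence from the all-minus state for $p\le1/20$ follows from a product bound on the probability of a set of plus-runs. The constants were chosen to keep the arithmetic short, and we have not optimised them.

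A wide interval remains between $1/20$ and the value $\sqrt3/2$ of Remark~\ref{rem:range}. The simulations in~\cite{DM} indicate a sharp transition between $0.5$ and $0.6$. Longer patterns in~\eqref{e:potential}, or a better sequence $b_\ell$, may narrow the interval. Our arguments do not answer the question, raised in~\cite{DM}, of whether there is a single threshold.

\end{document}
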